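\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{obs}[teo]{Remark}
\newtheorem{defin}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\av}{\mathbf{Av}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\lla}{\langle}
\newcommand{\rra}{\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\begin{center}
{\Large\bf The overlap of diluted spin glasses}\\[2pt]
{\Large\bf at the critical temperature}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Ising spin glasses in zero field with independent, identically distributed, symmetric couplings. We assume an exponential moment condition which covers both the Sherrington--Kirkpatrick (SK) model and the Viana--Bray model on a random graph of bounded mean degree. All these models have a critical window of width $N^{-1/3}$. Inside it, the second moment of the overlap is of order $N^{-2/3}$, and the joint law of the rescaled overlaps is asymptotically that of the Gaussian SK model. Combined with theorems of Du and Huang on the latter, this gives, at the critical point, an Airy limit for the overlap distribution and a central limit theorem for the logarithm of the normalized partition function. For a fixed symmetric law of the couplings, we also show that the mean absolute overlap is $O(N^{-1/3})$ on every graph of bounded degree, at or above the Bethe temperature.
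\end{abstract}

\section{Introduction}

Let $N\ge2$ and $\Sigma_N=\{-1,1\}^N$. For a pair of distinct sites $e=\{i,j\}$, write $\si_e=\si_i\si_j$. Given independent symmetric random variables $J_e$, which include the inverse temperature, set $t_e=\tanh J_e$ and
$$
Z_N=\sum_{\si\in\Sigma_N}\exp\Big(\sum_eJ_e\si_e\Big),\qquad
W_N=\frac{Z_N}{2^N\prod_e\cosh J_e}=2^{-N}\sum_{\si}\prod_e(1+t_e\si_e).
$$
We write $\lla\cdot\rra$ for the average over independent replicas $\si^1,\si^2,\dots$ drawn from the Gibbs measure, and $\nu(f)=\E\lla f\rra$. The overlap of two replicas is $R_{l,l'}=N^{-1}\sum_i\si_i^l\si_i^{l'}$.

We call the model a \emph{regular mean field model} if all the $J_e$ have the law of one symmetric variable $J$, which depends on $N$, and
\begin{equation}\label{reg}
\sup_N\,N\,\E\big[J^2e^{c|J|}\big]<\infty\qquad\text{for every }c>0.
\end{equation}
In that case we put
$$
\la_p=N\,\E\tanh^pJ,\qquad \la=\la_2 .
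$$
There are two main examples. In both, $g$ is symmetric, with variance one and all exponential moments finite.
\begin{itemize}
\item In the SK model, $J=\beta g/\sqrt N$. Here $\la=\beta^2+O(1/N)$ and $\la_4\to0$.
\item In the Viana--Bray model \cite{VB}, $J=\beta g$ with probability $d/N$ and $J=0$ otherwise. This is the spin glass on an Erd\H os--R\'enyi graph of mean degree $d$. Here $\la_p=d\,\E\tanh^p(\beta g)$, and none of the even moments vanishes in the limit.
\end{itemize}

For the Gaussian SK model with $\beta<1$, Bardina, M\'arquez-Carreras, Rovira and Tindel \cite{BMRT} expanded $\nu(R_{1,2}^2)$ in powers of $1/N$. Their first three coefficients have poles of orders $1$, $4$ and $7$ at $\beta=1$. The three terms therefore reach the same size, $N^{-2/3}$, when $1-\beta^2$ is of order $N^{-1/3}$. This is the critical scaling predicted in \cite{PRS}. Moreover, the leading pole of their second coefficient comes from the triangle $\nu(R_{1,2}R_{1,3}R_{2,3})$ alone, and the terms of degree four are less singular. This suggests that the behavior at the point where the expansion breaks down depends on the couplings only through $\la$.

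The Gaussian SK model at $\beta=1$ was recently solved by Du and Huang, by comparison with the spherical model. They proved Talagrand's conjecture $\nu(R_{1,2}^2)\asymp N^{-2/3}$ and the following two statements.
\begin{itemize}
\item[(A)] The variable $\big(\log(2^{-N}Z_N)-\frac N4+\frac1{12}\log N\big)/\sqrt{\frac16\log N}$ converges in law to a standard Gaussian \cite{DH1}.
\item[(B)] Let $\mathcal L_N$ be the law of $N^{1/3}R_{1,2}$ under $\lla\cdot\rra$. This random probability measure converges in law, for the weak topology, to a random probability measure $\mathfrak P$, which is an explicit function of the Airy$_1$ point process \cite{DH2}.
\end{itemize}
For the fully connected model, free energy fluctuations in the critical window and their dependence on the disorder are studied in \cite{CLSX}.

Much less is known in bounded degree. Guerra and Toninelli \cite{GT} described the Viana--Bray model for fixed $\la<1$, where the overlaps are Gaussian on the scale $N^{-1/2}$. We know of no earlier determination of their scale at $\la=1$. The comparison with the sphere rests on rotation invariance, and a direct replacement of the couplings one at a time produces an error bound of order $N\la_4$.

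Our main result is that dilution nevertheless leaves the critical behavior unchanged.

\begin{teo}\label{univ}
Consider two regular mean field models, labelled $0$ and $1$. Suppose that in both of them $N^{1/3}(\la-1)$ converges to the same $\theta\in\mathbb R$.

(a) For every $n\ge2$ and every bounded Lipschitz function $f$,
$$
\nu^{(1)}\Big(f\big((N^{1/3}R_{l,l'})_{l<l'\le n}\big)\Big)-\nu^{(0)}\Big(f\big((N^{1/3}R_{l,l'})_{l<l'\le n}\big)\Big)\longrightarrow0 .
$$

(b) For all sequences $y_N=O(\log N)$ and $\ell_N\to\infty$,
$$
\bP^{(0)}(\log W_N>y_N+\ell_N)\le\bP^{(1)}(\log W_N>y_N-\ell_N)+o(1).
$$
\end{teo}

Taking the Gaussian SK model as model $0$ and using (A) and (B), we obtain the following.

\begin{teo}\label{crit}
In a regular mean field model with $\la=1+o(N^{-1/3})$, the measure $\mathcal L_N$ converges in law to $\mathfrak P$, and
$$
\frac{\log W_N+\frac1{12}\log N}{\sqrt{\frac16\log N}}
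$$
converges in law to a standard Gaussian. In particular, this holds for the $\pm J$ Viana--Bray model of any mean degree $d>1$ at the temperature given by $d\tanh^2\beta=1$.
\end{teo}

\begin{obs}
No constant depending on $d$ appears in these limits. Theorem \ref{crit} is the only statement of this paper that relies on (A) and (B).
\end{obs}

The proof uses the next estimate, which also locates the critical window.

\begin{teo}\label{size}
In a regular mean field model there is a constant $K$, depending only on the bounds in \eqref{reg}, such that for all $N\ge2$,
\begin{align*}
\frac{K^{-1}}{N(1-\la)+N^{2/3}}&\le\nu(R_{1,2}^2)\le\frac{K}{N(1-\la)+N^{2/3}}&&\text{if }\la\le1,\\
K^{-1}\Big(N^{-2/3}+\sqrt{\tfrac{\la-1}N}\Big)&\le\nu(R_{1,2}^2)\le K\big(N^{-2/3}+(\la-1)^2\big)&&\text{if }\la\ge1.
\end{align*}
In particular, $N^{2/3}\nu(R_{1,2}^2)$ stays bounded away from $0$ and $\infty$ if and only if $\la=1+O(N^{-1/3})$.
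\end{teo}

In a slightly weaker form, the upper bound needs no mean field structure.

\begin{teo}\label{graph}
Let the $J_e$ be independent and symmetric, with arbitrary laws. Set $w_{ij}=\E t_{ij}^2$, $w_{ii}=0$ and
$$
\Lambda=\max\Big\{\sum_{k\ne j}w_{ik}\ :\ i,j\text{ such that }w_{ij}>0\Big\}.
$$
If $\E t_e^4\le(1-\kappa)\E t_e^2$ for all $e$ and some $\kappa\in(0,1]$, then
$$
\nu(|R_{1,2}|)\le\E\big[\lla R_{1,2}^2\rra^{1/2}\big]\le K(\kappa)\big(N^{-1/3}+(\Lambda-1)_+\big).
$$
\end{teo}

\begin{obs}
For identically distributed couplings on a graph of maximal degree $\Delta$, we have $\Lambda\le(\Delta-1)\E\tanh^2J$. The Bethe temperature is the one at which the right side equals $1$. On general graphs, including random regular graphs, we prove only this upper bound. The two bounds of Theorem \ref{size} do not match when $\la-1\gg N^{-1/3}$.
\end{obs}

For the upper bounds, we reveal each spin with probability $\eta$ and measure in Hellinger distance what this tells us about a given spin. That quantity satisfies a concave recursion on every graph, and it controls the correlation matrix. The recursion comes from conditioning on one spin and using only the randomness of its couplings. This kind of conditioning is due to Adhikari, Brennecke, von Soosten and Yau \cite{ABSY}, and a linear recursion obtained from a Poincar\'e inequality in one row appears in \cite[Proposition 5]{LR}. Concave recursions on trees are studied in \cite{PP}, and Theorem \ref{graph} is an analogue of a percolation bound of Nachmias and Peres \cite{NP}.

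For Theorem \ref{univ}, we interpolate between the two laws. Up to a negligible term, the derivative involves only overlaps of four or more replicas. These keep the variance found in \cite{GT} and decouple from the critical overlaps, so that their contributions cancel. The moment bound needed here comes from the information percolation method of \cite{AB,PW}.

Section 2 sets up a cavity method that applies to dense and diluted couplings alike. Section 3 proves Theorems \ref{size} and \ref{graph}, and Section 4 proves Theorems \ref{univ} and \ref{crit}.

The letter $K$ denotes a constant which may change from line to line. It may depend on the bounds in \eqref{reg} and on fixed parameters, such as the number of replicas, but never on $N$.

\section{The cavity method}

In this section the model is a regular mean field model. We shall need to discard the samples for which $W_N$ is very small, and we do so by adding one state.

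For $\delta\ge0$, give the weight $2^{-N}\prod_e(1+t_e\si_e)$ to each $\si\in\Sigma_N$, and the weight $\delta$ to the zero vector of $\mathbb R^N$. Let $\lla\cdot\rra_\delta$ be the corresponding average, and let $\nu_\delta=\E\lla\cdot\rra_\delta$. The original model is the case $\delta=0$. Put
$$
\zeta^l=1_{\{\si^l\ne0\}},\qquad \phi=\lla\zeta^1\rra_\delta=\frac{W_N}{W_N+\delta}.
$$
The constants of this section do not depend on $\delta$.

For a finite set $B$ of replica indexes, write $\si_i^B=\prod_{l\in B}\si_i^l$, and define $\si_e^B$ and $\zeta^B$ in the same way. For $B$ nonempty and of even size, set
$$
R_B=\frac1N\sum_{i\le N}\si_i^B,\qquad R_B^-=\frac1N\sum_{i<N}\si_i^B .
$$
Since $\lla R_B^{2k}\rra_\delta=N^{-2k}\sum_{i_1,\dots,i_{2k}}\lla\si_{i_1}\cdots\si_{i_{2k}}\rra_\delta^{|B|}$, we have
\begin{equation}\label{mono}
\lla (R_B^-)^{2k}\rra_\delta\le\lla R_B^{2k}\rra_\delta\le\lla R_{1,2}^{2k}\rra_\delta=\phi^2\lla R_{1,2}^{2k}\rra .
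\end{equation}

We first remove one coupling. Let $\lla\cdot\rra_\delta^e$ and $\nu_\delta^e$ refer to the system with $J_e=0$. Let $\cB_n$ be the family of nonempty sets of even size of the form
$$
B=B_0\cup\{n+1,\dots,n+m\},\qquad B_0\subset\{1,\dots,n\},\quad m=m(B)\ge0,
$$
and put $c_n(B)=\binom{-n}{m(B)}$.

\begin{prop}\label{edge}
If $F$ is a function of $n\ge1$ replicas, then
\begin{equation}\label{e1}
\nu_\delta(F)=\nu_\delta^e(F)+\frac1N\sum_{B\in\cB_n}c_n(B)\,\la_{|B|}\,\nu_\delta^e(F\si_e^B).
\end{equation}
Moreover,
\begin{equation}\label{e2}
\sum_{B\in\cB_n}|B|\,|c_n(B)|\,\la_{|B|}\le K,\qquad
\sum_{B\in\cB_n,\ |B|=p}c_n(B)=0\quad(p=2,4,\dots).
\end{equation}
In particular, $|\nu_\delta(F)-\nu_\delta^e(F)|\le K\|F\|_\infty/N$. Formula \eqref{e1} remains true if $J_e$ has its own regular law, provided the $\la_p$ are computed from that law.
\end{prop}

\begin{proof}
We have
$$
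\lla F\rra_\delta=\Big\lla F\prod_{l\le n}(1+t_e\si_e^l)\Big\rra_\delta^e\,\big(1+t_e\lla\si_e\rra_\delta^e\big)^{-n}.
$$
Expand in powers of $t_e$ and average over $J_e$. The odd powers vanish by symmetry, which gives \eqref{e1}.

For $t=\tanh J$, taking the even part of $(1+t)^n(1-t)^{-n}=e^{2nJ}$ gives
$$
\sum_{B\in\cB_n}|c_n(B)|\,t^{|B|}=\cosh(2nJ)-1.
$$
Applying $t\partial_t$ turns the right side into $n\sinh(2J)\sinh(2nJ)$. With \eqref{reg}, this proves the first part of \eqref{e2} and justifies the termwise averaging. The second sum in \eqref{e2} is the coefficient of $t^p$ in $(1+t)^n(1+t)^{-n}=1$.
\end{proof}

Next we remove one spin. As in \cite{BMRT}, we pass to the smaller system and then return to the original one.

\begin{prop}\label{spin}
Let $F$ be a function of the first $N-1$ coordinates of $n$ replicas, and let $A\subset\{1,\dots,n\}$ be nonempty and of even size. Then
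$$
\big|\nu_\delta(\si_N^AF)-\la_{|A|}\,\nu_\delta(R_A^-F)\big|\le K\nu_\delta(|F|\,\cQ),\qquad
\cQ=\frac1N+\sum_B(R_B^-)^2,
$$
where $B$ runs over the nonempty subsets of $\{1,\dots,n+2\}$ of even size.
\end{prop}

\begin{proof}
Write $\rho=(\si_1,\dots,\si_{N-1})$. Let $\lla\cdot\rra_-$ be the average for the system formed by these spins, with the same $\delta$. Let $\E'$ denote the expectation in $(J_{iN})_{i<N}$, and let $\av$ denote the average over independent signs $\ep^l$. Set
$$
L^l=\prod_{i<N}(1+t_{iN}\ep^l\rho_i^l),\qquad Y=\lla\av L^1\rra_-,\qquad\Gamma=\prod_{i<N}\cosh J_{iN}.
$$
Then, also for $A=\emptyset$,
\begin{equation}\label{cav}
\lla\si_N^AF\rra_\delta=Y^{-n}\Big\lla F\,\av\,\ep^A\prod_{l\le n}L^l\Big\rra_- .
\end{equation}
The quantity $\av L^l$ equals $\Gamma^{-1}\cosh(\sum_iJ_{iN}\rho_i^l)$ if $\rho^l\ne0$, and $1$ otherwise. Hence $\av L^l\ge1/\Gamma$ and $Y\ge1/\Gamma$. Treating $Y\ge1/2$ and $Y<1/2$ separately, we get
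\begin{equation}\label{tay}
\big|Y^{-n}-(n+1)+nY\big|\le K\,\Gamma^n(Y-1)^2 .
\end{equation}

{\it Polynomial averages.} Let $k\in\{0,n\}$ and $I\subset\{1,\dots,n+2\}$. Put
$$
\la_p^{[k]}=N\,\E[\tanh^pJ\cosh^kJ]\big/\E\cosh^kJ .
$$
By \eqref{reg}, these numbers and $\E'\Gamma^k$ are bounded. With $B$ running over the nonempty subsets of $I$ of even size, independence gives
\begin{align}
\E'\Big[\Gamma^k\prod_{l\in I}L^l\Big]
&=(\E'\Gamma^k)\prod_{i<N}\Big(1+\frac1N\sum_{B}\la_{|B|}^{[k]}\ep^B\rho_i^B\Big)\nonumber\\
&=(\E'\Gamma^k)\Big(1+\sum_B\la_{|B|}^{[k]}\ep^BR_B^-+O(\cQ)\Big).\label{poly}
\end{align}
The last step uses that $\prod_i(1+x_i)=1+\sum_ix_i+O((\sum_ix_i)^2+1/N)$ when all $|x_i|\le K/N$.

{\it From $N$ to $N-1$.} Put $m_\emptyset=1$, and $m_A=\la_{|A|}R_A^-$ for $A\neq\emptyset$. Replace $Y^{-n}$ by $(n+1)-nY$ in \eqref{cav}. By \eqref{poly} with $k=0$, the $\E'$-expectation of the result is $\lla m_AF\rra_-+O(\lla|F|\cQ\rra_-)$. By \eqref{tay}, the expected error caused by the replacement is at most
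$$
K\Big\lla|F|\,\av\,\E'\Big[\Gamma^n(L^{n+1}-1)(L^{n+2}-1)\prod_{l\le n}L^l\Big]\Big\rra_- .
$$
Expand this into four terms and apply \eqref{poly} with $k=n$. The constant terms cancel, and $\av$ removes the linear ones. Thus
\begin{equation}\label{down}
\big|\nu_\delta(\si_N^AF)-\E\lla m_AF\rra_-\big|\le K\,\E\lla|F|\cQ\rra_- .
\end{equation}

{\it From $N-1$ to $N$.} Apply \eqref{down} to the pair $(\emptyset,m_AF)$ in place of $(A,F)$. This replaces $\E\lla m_AF\rra_-$ by $\nu_\delta(m_AF)$, with an error of the same form.

It remains to compare the error terms. Let $G\ge0$ be a function of $\rho^1,\dots,\rho^{n+2}$. By \eqref{cav} and Jensen's inequality,
$$
\E'\lla G\rra_\delta\ge\lla G\rra_-\,\E'(\Gamma Y)^{-n-2}\ge\lla G\rra_-\,(\E'\Gamma)^{-n-2},
$$
because $\E'[\Gamma Y]=\E'\Gamma$. So $\E\lla|F|\cQ\rra_-\le K\nu_\delta(|F|\cQ)$.
\end{proof}

\section{Estimates for $\nu(R_{1,2}^2)$}

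Here $\delta=0$. Until the proof of Theorem \ref{size}, the couplings are only assumed to be independent and symmetric.

For probability vectors $p,q$, let
$$
H(p,q)=\tfrac12\|\sqrt p-\sqrt q\|_2^2=1-\sum_b\sqrt{p(b)q(b)} .
$$

\begin{defin}
Let $S$ and $I$ be sets of sites, let $\xi\in\{-1,1\}^I$, and let $i\notin I$. We set $h(i,S\,|\,\xi)=H(p_+,p_-)$, where $p_\pm$ is the law of $(\si_j)_{j\in S}$ under the Gibbs measure conditioned on $\si|_I=\xi$ and $\si_i=\pm1$. When $I=\emptyset$, we write $h(i,S)$.
\end{defin}

This quantity lies in $[0,1]$ and equals $1$ if $i\in S$. It does not depend on $S\cap I$, nor on the couplings between $i$ and $I$. By the Cauchy--Schwarz inequality, it is nondecreasing in $S$.

The first lemma says that one coupling contracts $H$, with a quadratic gain.

\begin{lema}\label{two}
Let $p_\pm$ be probability vectors, $h=H(p_+,p_-)$, and
$$
q_u=\frac{e^up_++e^{-u}p_-}{2\cosh u}.
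$$
For all real $u$ and $J$, with $t=\tanh J$,
$$
H(q_{u+J},q_{u-J})\le t^2\Big(h-\frac{1-t^2}6h^2\Big).
$$
\end{lema}

\begin{proof}
By continuity we may assume that all entries are positive. Fix one coordinate, and write the entries there as $p_\pm=\alpha e^{\pm v}$. Then $q_u=\alpha\cosh(u+v)/\cosh u$. Put $q_\pm=q_{u\pm J}$ and
$$
\gamma=\cosh^2J,\quad x=\sinh u,\quad y=\sinh(u+v),\quad D=\gamma+x^2,\quad D'=\gamma+y^2 .
$$
The addition formulas give
$$
q_+-q_-=\frac{2\alpha t\gamma\sinh v}{D},\qquad q_++q_-=\frac{2\alpha(\gamma\cosh v+xy)}D,\qquad q_+q_-=\frac{\alpha^2D'}{D}.
$$
Since $(\sqrt{p_+}-\sqrt{p_-})^2=2\alpha(\cosh v-1)$, it follows that
$$
(\sqrt{q_+}-\sqrt{q_-})^2=\frac{t^2}{\Theta}(\sqrt{p_+}-\sqrt{p_-})^2,\qquad
\Theta=\Big(1+\frac{x^2}\gamma\Big)\Big(1+\frac{xy+\sqrt{DD'}-\gamma}{\gamma(1+\cosh v)}\Big).
$$
Let $r=\tanh(v/2)=(\sqrt{p_+}-\sqrt{p_-})/(\sqrt{p_+}+\sqrt{p_-})$. The quantity $\sqrt{DD'}-\gamma$ is nondecreasing in $\gamma$. Comparing with $\gamma=1$, we find
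$$
xy+\sqrt{DD'}-\gamma\ge\cosh(2u+v)-1=(1+\cosh v)(x+r\cosh u)^2 .
$$
Therefore
$$
\Theta\ge1+\frac{x^2+(x+r\cosh u)^2}{\gamma}\ge1+\frac{r^2}{2\gamma},\qquad\text{so}\qquad\frac1\Theta\le1-\frac{r^2}{3\gamma}.
$$
Now sum over the coordinates. By the Cauchy--Schwarz inequality,
$$
\sum(\sqrt{p_+}-\sqrt{p_-})^2r^2\ge\frac{(2h)^2}{\sum(\sqrt{p_+}+\sqrt{p_-})^2}\ge h^2 .
$$
As $1/\gamma=1-t^2$, the lemma follows.
\end{proof}

Let $\kappa\in[0,1]$ be such that $\E t_e^4\le(1-\kappa)\E t_e^2$ for all $e$. Set $\psi(h)=h-\kappa h^2/6$. On $[0,1]$ this function is nonnegative, increasing and concave. Below, $\av_\omega$ is the average over $\omega=\pm1$.

\begin{lema}\label{rec}
If $i\notin S\cup I$, then
$$
\E\,h(i,S\,|\,\xi)\le\sum_{k\notin I\cup\{i\}}w_{ik}\,\av_\omega\,\E\,\psi\big(h(k,S\,|\,\xi,\si_i=\omega)\big).
$$
\end{lema}

\begin{proof}
Condition on all the disorder except the signs of the couplings at $i$, which are independent and uniform. Reversing all these signs exchanges $p_+$ and $p_-$. Hence the vector $V=\sqrt{p_+}-\sqrt{p_-}$ has mean zero.

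Let $\partial_kV$ be half the difference between the values of $V$ for the two signs of $J_{ik}$. The Poincar\'e inequality on the discrete cube gives
$$
\E\|V\|^2\le\sum_k\E\|\partial_kV\|^2 .
$$
For $k\in I$ we have $\partial_kV=0$.

Let $k\notin I$, and decompose $p_\omega$ according to the value of $\si_k$. It takes the form $q_{u+\omega J_{ik}}$ of Lemma \ref{two}, where neither $u$ nor the two components depend on $J_{ik}$. The value of $H$ between these components is $h_\omega=h(k,S\,|\,\xi,\si_i=\omega)$. By convexity of the squared norm and Lemma \ref{two},
$$
\tfrac12\|\partial_kV\|^2\le t_{ik}^2\,\av_\omega\Big(h_\omega-\frac{1-t_{ik}^2}6h_\omega^2\Big).
$$
Since $h_\omega$ is independent of $J_{ik}$, taking expectations finishes the proof.
\end{proof}

From now on, $S$ contains each site independently with probability $\eta\in(0,1]$, independently of the disorder. We write $\E_S$ for the average over $S$ alone, and we include this average in $\E$. Define
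$$
\bar h=\frac1N\sum_i\E_S\,h(i,S).
$$

\begin{lema}\label{lin}
For every realization of the couplings,
\begin{equation}\label{lin1}
\lla R_{1,2}^2\rra\le2\bar h\Big(\frac1{N\eta}+\lla R_{1,2}^2\rra^{1/2}\Big).
\end{equation}
Consequently,
\begin{equation}\label{lin2}
\lla R_{1,2}^2\rra\le\frac{4\bar h}{N\eta}+4\bar h^2 .
\end{equation}
\end{lema}

\begin{proof}
Let $m_i$ be the conditional Gibbs mean of $\si_i$ given the spins in $S$. Since $\si_i$ is uniform,
$$
\lla m_i^2\rra=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le2h(i,S).
$$
Let $M=(\lla\si_i\si_j\rra)_{i,j}$. This matrix is positive semidefinite, and its Frobenius norm is $\|M\|=N\lla R_{1,2}^2\rra^{1/2}$. Let $z=(\si_i1_{i\in S})_i$. Then
$$
\E_S\lla\si z^T\rra=\eta M,\qquad\E_S\lla zz^T\rra=\eta^2M+\eta(1-\eta)\mathrm{Id}.
$$
The conditional mean predicts $\si$ at least as well as $\alpha Mz$ does, for any real $\alpha$. Using $\mathrm{tr}\,M^3\le\|M\|^3$, we get
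$$
2N\bar h\ge\E_S\big\lla2\alpha\,\si\cdot Mz-\alpha^2|Mz|^2\big\rra\ge\eta\|M\|^2\big(2\alpha-\alpha^2(1+\eta\|M\|)\big).
$$
The choice $\alpha=(1+\eta\|M\|)^{-1}$ gives \eqref{lin1}. Then \eqref{lin2} follows from $2\bar hx\le2\bar h^2+x^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{graph}]
We may assume $\Lambda\le2$. Let $U$ be the maximum of $\E\,h(i,S\,|\,\xi)$ over all $(I,\xi,i)$ such that $i\notin I$ and $w_{ij}>0$ for some $j\in I$.

Separate the event $i\in S$, then use Lemma \ref{rec} and Jensen's inequality. Since $\sum_kw_{ik}\le\Lambda+1$, we obtain
\begin{equation}\label{U}
U\le\eta+\Lambda\psi(U),\qquad\E\,h(i,S)\le\eta+(\Lambda+1)U .
\end{equation}
Put $\epsilon=(\Lambda-1)_+$. Replacing $\Lambda$ by $1+\epsilon$ in the first inequality gives $\kappa U^2/6\le\eta+\epsilon U$. Hence
\begin{equation}\label{sq}
\E\,h(i,S)\le K(\kappa)(\sqrt\eta+\epsilon).
\end{equation}
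Take $\eta=N^{-2/3}$. By \eqref{lin2}, $\lla R_{1,2}^2\rra^{1/2}\le2\bar h+N^{-1/3}$, and \eqref{sq} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
Now $\Lambda\le\la$. Put $\epsilon=(\la-1)_+$.

{\it Upper bound for $\la<1$.} By \eqref{U} with $\kappa=0$, we have $\E\bar h\le2\eta/(1-\la)$. Insert this in \eqref{lin1}, bound $\lla R_{1,2}^2\rra^{1/2}$ by $1$, and let $\eta\to0$. We get
$$
\nu(R_{1,2}^2)\le\frac4{N(1-\la)} .
$$

{\it Upper bound for $1/2\le\la\le2$.} By the Cauchy--Schwarz inequality,
$$
\la^2\le(\la-\la_4)\,N\E\sinh^2J .
$$
So, by \eqref{reg},
\begin{equation}\label{nd}
\la_4\le(1-\kappa)\la\qquad\text{with }\kappa\ge1/K .
\end{equation}
We need a second moment bound on $\bar h$. Define
$$
g(\eta)=\E\,h(i,S\setminus\{i\}),\qquad v(\eta)=\E\,h(i,S\setminus\{i\})^2 .
$$
Both are nondecreasing polynomials in $\eta$, and they do not depend on $i$.

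Let $i\neq k$. By the symmetry $\si\mapsto-\si$,
$$
1-h(k,S\cup\{i\})=\sqrt{1-\lla\si_i\si_k\rra^2}\ \av_\omega\big(1-h(k,S\,|\,\si_i=\omega)\big).
$$
Hence, when $k\notin S$,
$$
\av_\omega h(k,S\,|\,\si_i=\omega)\le h^+:=h\big(k,(S\cup\{i\})\setminus\{k\}\big).
$$
The event $k\in S$ has probability $\eta$. So Lemma \ref{rec}, with $I=\emptyset$, gives
$$
g\le(1+\epsilon)\big(\eta+\E\psi(h^+)\big).
$$
By Russo's formula and the symmetry between sites,
$$
\frac{g'}{N-1}=\E\big[h^+-h(k,S\setminus\{i,k\})\big]\ge\E h^+-g .
$$
Also $\E(h^+)^2\ge v$. Combining these three inequalities,
$$
\frac\kappa6\,v\le\eta+\epsilon g+\frac{g'}{N-1}.
$$
Average this over $[\eta,2\eta]$, with $\eta=\frac12N^{-2/3}$, and use \eqref{sq}:
$$
\frac\kappa6\,v(\eta)\le2\eta+\Big(\epsilon+\frac1{(N-1)\eta}\Big)g(2\eta)\le K(N^{-2/3}+\epsilon^2).
$$
By Jensen's inequality, $\E\bar h^2\le\eta+v(\eta)$. Thus \eqref{lin2} yields $\nu(R_{1,2}^2)\le K(N^{-2/3}+\epsilon^2)$. The case $\la>2$ is trivial, so all the upper bounds are proved.

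{\it Lower bounds.} Write $R=R_{1,2}$, $R^-=R_{1,2}^-$, $\tau=\si_N^1\si_N^2$ and $a^2=\nu(R^2)$. Note that $a^2\ge1/N$.

For $r\ge2/N$, let $f(x)=\max(-r,\min(x,r))$. Since $R=R^-+\tau/N$, the symmetry between sites gives
$$
\nu(Rf(R))=\nu(\tau f(R))\ge\nu(\tau f(R^-))+\frac1N\nu(|R|\le r/2).
$$
Apply Proposition \ref{spin} to $F=f(R^-)$. We have $\nu(\cQ)\le Ka^2$ by \eqref{mono}, and $|R^-f(R^-)-Rf(R)|\le2r/N$. Therefore
\begin{equation}\label{low}
(\la-1)\,\nu(Rf(R))+\frac1N\nu(|R|\le r/2)\le Kra^2 .
\end{equation}
With $r=4a$, Chebyshev's inequality turns \eqref{low} into
$$
\frac3{4N}\le(1-\la)_+a^2+Ka^3 .
$$
This gives $Ka^2\ge(N(1-\la)_++N^{2/3})^{-1}$.

If $\la>1$, take also $r=2/\sqrt{N\epsilon}$. Since $Rf(R)\ge r^2/4$ when $|R|>r/2$, the left side of \eqref{low} is at least $1/N$. Hence $Ka^2\ge\sqrt{\epsilon/N}$.
\end{proof}

\section{Proof of the main result}

Let $P^{(0)}$ and $P^{(1)}$ be the laws of the couplings in Theorem \ref{univ}. For $s\in[0,1]$, we work with the model whose couplings have the law
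$$
P^{(s)}=(1-s)P^{(0)}+sP^{(1)} .
$$
It satisfies \eqref{reg} and $\la=1+O(N^{-1/3})$, uniformly in $s$. All the estimates below are uniform in $s$, which is usually omitted from the notation, and $N$ is assumed to be large.

We first show that $W_N$ is rarely smaller than a large negative power of $N$.

\begin{lema}\label{tail}
For every $D>0$, $\bP(W_N<N^{-D})\le K/D$, where $K$ does not depend on $D$.
\end{lema}

\begin{proof}
Keep each coupling with probability $u$, and set it to zero otherwise. This gives a regular model with parameter $u\la$. In that model, let $a_e=\lla\si_e\rra^e$, and let $t=\tanh J$, where $J\sim P^{(s)}$ is independent of the rest. By the symmetry of $t$ and the concavity of the logarithm,
$$
\frac d{du}\E\log W_N=\frac12\sum_e\E\log(1-t^2a_e^2)\ge-\E\log\cosh J\,\sum_e\E a_e^2 .
$$
By Proposition \ref{edge}, $\E a_e^2\le\E\lla\si_e\rra^2+K/N$. Theorem \ref{size} then bounds the derivative from below by
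$$
-\frac{K}{(1-u\la)_++N^{-1/3}} .
$$
Integrating over $u\in[0,1]$ gives $\E\log W_N\ge-K\log N$. Since $\E(\log W_N)_+\le\E W_N=1$, we get $\E(\log W_N)_-\le K\log N$. Markov's inequality concludes the proof.
\end{proof}

Fix $D>0$. Until further notice $\delta\ge N^{-D}$, and the estimates are uniform in such $\delta$.

\begin{lema}\label{four}
We have $\nu_\delta(R_{1,2}^4)\le KN^{-5/4}$.
\end{lema}

\begin{proof}
It is enough to prove that, for every integer $k\ge2$,
\begin{equation}\label{pl}
\E\big[W_N\lla R_{1,2}^{2k}\rra\big]\le K(k)N^{-2k/3}.
\end{equation}
Indeed, $\phi^2\le N^DW_N$, so H\"older's inequality then gives $\nu_\delta(R_{1,2}^4)\le KN^{-4/3+2D/k}$, and we take $k$ large.

{\it Comparison with percolation.} We use the argument of \cite{AB,PW}. Choose $\si\in\Sigma_N$ uniformly. Given $\si$, draw the $J_e$ independently with laws $(1+\si_e\tanh J)P^{(s)}(dJ)$. The couplings then have density $W_N$ with respect to $\bP$, and the posterior law of $\si$ is the Gibbs measure. So the left side of \eqref{pl} is the mean square of the posterior mean of $f=\si_{i_1}\cdots\si_{i_{2k}}$, for independent uniform sites $i_1,\dots,i_{2k}$.

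Replace the observations $J_e$, one at a time, by observations which reveal $\si_e$ with probability $w=\la/N$ and reveal nothing otherwise. We claim that this mean square does not decrease. Let $\mu$ be the posterior law given the other observations. Put $c=\mu(\si_e)$ and $b=\mathrm{Cov}_\mu(f,\si_e)$. We may assume $c^2<1$. Observing $J_e$ increases the mean square by
$$
b^2\,\E\frac{t^2}{1+tc}=b^2\,\E\frac{t^2}{1-t^2c^2}\le\frac{w\,b^2}{1-c^2},
$$
and the last expression is exactly the increase produced by the new observation. This proves the claim.

After all the replacements, the revealed pairs form the random graph $G(N,w)$. The posterior mean of $f$ is $\pm1$ if every component contains an even number of the $i_j$, and it is $0$ otherwise.

{\it The percolation estimate.} Let $\mathcal C$ be the component of a fixed site, and let $\chi=\E|\mathcal C|$. For $Nw=1+O(N^{-1/3})$, it is known that $\chi=O(N^{1/3})$; see for instance \cite{JW}. The tree-graph inequality \cite{AN} states that $\E|\mathcal C|^m\le K(m)\chi^{2m-1}$.

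Hence $j\ge2$ independent uniform sites lie in one component with probability
$$
N^{1-j}\,\E|\mathcal C|^{j-1}\le KN^{-j/3}.
$$
Connections in distinct components occur disjointly. By the BK inequality \cite{BK}, their joint probability is at most the product of their probabilities. Summing over the partitions of $\{1,\dots,2k\}$ into blocks of even size gives \eqref{pl}.
\end{proof}

Consider now observables of the form
\begin{equation}\label{F}
F=\zeta^1\cdots\zeta^n\,f\big((N^{1/3}R_{l,l'})_{l<l'\le n}\big),
\end{equation}
where $f$ is Lipschitz and $|f|\le1$. We allow $F=1$, with $n=0$, and $F=\zeta^1$, with $n=1$. Define
$$
T_B(F)=\frac1N\sum_e\nu_\delta^e(F\si_e^B).
$$
The next proposition is the decoupling announced in the introduction.

\begin{prop}\label{dec}
Fix $F$ as in \eqref{F}, and a set $B$ of replica indexes of even size $p$. If $p=2$, then $|T_B(F)|\le KN^{1/3}$. If $p\ge4$, then $1-\la_p\ge1/K$ and
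$$
T_B(F)=\frac{\la_p^2}{2(1-\la_p)}\,\nu_\delta(F\zeta^B)+o(1).
$$
\end{prop}

\begin{proof}
{\it Restoring the coupling $e$.} We shall use the identity
\begin{equation}\label{id}
\sum_e\si_e^B=\tfrac12\big(N^2R_B^2-N\zeta^B\big).
\end{equation}
Choose $n'\ge n$ with $B\subset\{1,\dots,n'\}$. Applying \eqref{e1} to $F\si_e^B$ gives
$$
\frac1N\sum_e\nu_\delta(F\si_e^B)=T_B(F)+\sum_{A\in\cB_{n'}}c_{n'}(A)\la_{|A|}\,\frac1{N^2}\sum_e\nu_\delta^e(F\si_e^B\si_e^A).
$$
By \eqref{e2}, the series converges uniformly in $N$, so we may treat each $A$ separately. For fixed $A$, replacing $\nu_\delta^e$ by $\nu_\delta$ costs $O(1/N)$.

The term $A=B$ is $\frac12\la_p\nu_\delta(F\zeta^B)+o(1)$. If $A\ne B$, then $\si_e^B\si_e^A=\zeta^{A\cap B}\si_e^{A\triangle B}$. By \eqref{id}, \eqref{mono} and Theorem \ref{size}, the corresponding term is $O(N^{-2/3})$. Using \eqref{id} on the left side as well, we find
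\begin{equation}\label{T}
T_B(F)=\frac N2\nu_\delta(FR_B^2)-\frac{1+\la_p}2\nu_\delta(F\zeta^B)+o(1).
\end{equation}
For $p=2$, the claim now follows from \eqref{mono} and Theorem \ref{size}.

{\it Study of $\nu_\delta(FR_B^2)$ for $p\ge4$.} By \eqref{nd} and $\la\to1$, we have $\la_p\le\la_4\le1-1/K$. Put
$$
a=\nu_\delta(R_B^2)^{1/2}+N^{-1/2}.
$$
Define $F^-$ by using $R_{l,l'}^-$ in \eqref{F}, so that $|F-F^-|\le KN^{-2/3}$. The symmetry between sites gives
$$
\nu_\delta(FR_B^2)=\nu_\delta(F\si_N^BR_B)=\frac1N\nu_\delta(F\zeta^B)+\nu_\delta(\si_N^BF^-R_B^-)+O(aN^{-2/3}).
$$
Apply Proposition \ref{spin} to $F^-R_B^-$. By \eqref{mono} and Lemma \ref{four}, the error is at most
$$
Ka\,\nu_\delta(\cQ^2)^{1/2}\le KaN^{-5/8}.
$$
Replacing $F^-(R_B^-)^2$ by $FR_B^2$ in the main term costs $O(aN^{-2/3})$. Hence
$$
(1-\la_p)\,\nu_\delta(FR_B^2)=\frac1N\nu_\delta(F\zeta^B)+O(aN^{-5/8}).
$$
For $F=1$, this shows that $a\le KN^{-1/2}$. For general $F$, it then gives
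$$
N\nu_\delta(FR_B^2)=\frac{\nu_\delta(F\zeta^B)}{1-\la_p}+O(N^{-1/8}).
$$
Substituting in \eqref{T} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
Let $F$ be as in \eqref{F}, with $n\ge1$. Differentiating the product law of the couplings and using \eqref{e1}, we get
\begin{equation}\label{der}
\frac d{ds}\nu_\delta^{(s)}(F)=\sum_{B\in\cB_n}c_n(B)\big(\la_{|B|}^{(1)}-\la_{|B|}^{(0)}\big)\,T_B(F).
\end{equation}
Fix $p_0\ge n+4$. We split the sum into three parts.

\begin{itemize}
\item {\it Case a): $|B|=2$.} We have $\la^{(1)}-\la^{(0)}=o(N^{-1/3})$ and $|T_B(F)|\le KN^{1/3}$. These terms contribute $o(1)$.

\item {\it Case b): $|B|>p_0$.} Here $m(B)\ge4$. The replicas $n+1,\dots,n+m(B)$ do not appear in $F$, so
$$
|T_B(F)|\le\frac1N\sum_e\E\big(\lla\si_e\rra_\delta^e\big)^4=T_{\{1,2,3,4\}}(1)\le K .
$$
By \eqref{e2}, these terms contribute at most $K/p_0$.

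\item {\it Case c): $4\le|B|=p\le p_0$.} By Proposition \ref{dec}, the contribution of a given $p$ is, up to $o(1)$, a bounded multiple of
$$
\sum_{|B|=p}c_n(B)\,\nu_\delta(F\zeta^B)=\E\Big[\lla F\rra_\delta\sum_{|B|=p}c_n(B)\,\phi^{m(B)}\Big].
$$
By \eqref{e2}, the polynomial in $\phi$ vanishes at $\phi=1$. Moreover, $|\lla F\rra_\delta|\le\phi$. So this expression is bounded in absolute value by $K(p)\,\E[\phi(1-\phi)]$.
\end{itemize}

Integrating \eqref{der}, we obtain, uniformly in $\delta\ge N^{-D}$,
$$
\big|\nu_\delta^{(1)}(F)-\nu_\delta^{(0)}(F)\big|\le\frac K{p_0}+K(p_0)\int_0^1\E^{(s)}[\phi(1-\phi)]\,ds+o(1).
$$
Write $\delta=e^y$. Whatever the value of $W_N$, we have $\int_{\mathbb R}\phi(1-\phi)\,dy=1$. Let $I_N\subset[-D\log N,\infty)$ be bounded intervals whose lengths tend to infinity. Average over $y\in I_N$, let $N\to\infty$, and then let $p_0\to\infty$. This gives
\begin{equation}\label{fin}
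\frac1{|I_N|}\int_{I_N}\big|\nu_{e^y}^{(1)}(F)-\nu_{e^y}^{(0)}(F)\big|\,dy\longrightarrow0 ,
\end{equation}
for any fixed $D$.

{\it Proof of (a).} We may assume $|f|\le1$. Take $I_N=[-D\log N,-\frac D2\log N]$, and note that $\nu_\delta(F)=\E[\phi^n\lla f\rra]$. For $y\in I_N$, we have $\phi\ge1-N^{-D/4}$ on the event $W_N\ge N^{-D/4}$. So Lemma \ref{tail} gives, in both models,
$$
|\nu_{e^y}(F)-\nu(f)|\le K/D+o(1),
$$
with $K$ independent of $D$. Combine this with \eqref{fin} and let $D\to\infty$.

{\it Proof of (b).} We may assume $\ell_N\le\log N$. Take $F=\zeta^1$, so that $\nu_\delta(F)=\E\phi$, and take $I_N=[y_N-\ell_N/2,\,y_N+\ell_N/2]$. For $y\in I_N$,
$$
1_{\{\log W_N>y_N+\ell_N\}}-e^{-\ell_N/2}\le\phi\le1_{\{\log W_N>y_N-\ell_N\}}+e^{-\ell_N/2}.
$$
The claim follows from \eqref{fin}, with $D$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
Let model $0$ be the Gaussian SK model at $\beta=1$. It is regular, with $\la=1+O(1/N)$.

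Let $f_0$ be bounded and Lipschitz. For every $k\ge1$,
$$
\E\big[\mathcal L_N(f_0)^k\big]=\nu\Big(\prod_{j\le k}f_0(N^{1/3}R_{2j-1,2j})\Big).
$$
By Theorem \ref{univ}(a) and (B), these moments converge to those of the bounded variable $\mathfrak P(f_0)$. Thus $\mathcal L_N(f_0)$ converges in law to $\mathfrak P(f_0)$ for every such $f_0$. This is the convergence in law of $\mathcal L_N$ to $\mathfrak P$.

In model $0$, the variable $\sum_e\log\cosh J_e-N/4$ is bounded in probability. So is the diagonal term included in the Hamiltonian of \cite{DH1}, which does not affect the Gibbs measure. Hence (A) gives the stated limit for $\log W_N$ in model $0$. To transfer it, apply Theorem \ref{univ}(b) in both directions, with $\ell_N=(\log N)^{1/4}$ and
$$
y_N=-\tfrac1{12}\log N+x\sqrt{\tfrac16\log N}\pm\ell_N,\qquad x\in\mathbb R .
$$
Since $\ell_N=o(\sqrt{\log N})$, the two models have the same limiting distribution function.
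\end{proof}

\end{document}
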